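# Depreciation versus Selection in a Single Spell with Known Search Paths

Claude

*Autonomous unpublished manuscript*

### Identification, Optimal Rates, and Targeting

**Abstract.** Job-finding rates fall with duration either because individual prospects deteriorate or because the most employable leave first. Nonparametric methods that separate the two need repeated spells, or a source of variation independent of employability. We show that knowledge of how each job seeker searches, which a model with elicited beliefs supplies, can replace both. We study a continuous-time hazard equal to the product of a known search path, a common duration profile, and an individual effect that may depend arbitrarily on the path. One spell is observed per person. With light-tailed effects, the model is identified if and only if job seekers' cumulative exposures are not uniformly analytic functions of one another. Benefit exhaustion creates a kink in search that can supply the required failure of analyticity. With such a kink and geometric depreciation, the minimax rate for the depreciation parameter is exactly $n^{-1/2}(\log n)^{5/2}$, and an explicit estimator attains it. When exhaustion dates are spread over an interval, a smooth nonparametric profile can be estimated there as fast as without heterogeneity, up to logarithms. We deduce identification of the distribution of individual belief biases, and regret bounds for targeting interventions whose effect on search is known.

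## 1 Introduction

Data on job seekers' expectations are collected largely to learn who misjudges their prospects and who would gain from being corrected. Both questions involve true individual employability. Yet each person contributes a single duration, and a long duration can reflect either low employability from the start or its erosion during the spell.

Crépon, Frot and Gaillac (2026a), hereafter CFG, meet this obstacle three times. Their nonparametric analysis recovers average biases by group, but not individual biases. Their structural model assumes that perceived employability correctly ranks two true types, a restriction they cannot test directly. Even with this restriction, they report that depreciation and selection are only weakly separated, and their depreciation estimate lies on the boundary of the parameter space. These issues matter for policy because, in their model, whether an optimist gains from correct information depends on her true type.

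We start from a feature of their model. A job seeker acts on her beliefs. Given beliefs, preferences and benefits, her effort and reservation wage do not depend on her true employability. Her true exit rate therefore has the form $V\kappa(t)a(t)$, where the *search path* $a$ can be computed, while employability $V$ and the duration profile $\kappa$ are unknown. Since beliefs are informative about employability, $V$ must be allowed to depend freely on $a$. This is a fixed-effects model with one observation per fixed effect.

Our first contribution is to determine when this model is identified. Each job seeker has a clock, her cumulative exposure $\int_0^t\kappa a$. If one person's clock is not an analytic function of another's, then $\kappa$ and the conditional law of $V$ are identified up to scale, with no moment condition. For light-tailed heterogeneity we obtain a necessary and sufficient condition (Theorem 3.1). When it fails, arbitrarily strong positive duration dependence fits the data exactly.

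Our second contribution is to show that the cost of unrestricted dependence is only logarithmic in the sample size. Under geometric depreciation and uniform regularity conditions, the minimax rate is $n^{-1/2}(\log n)^{5/2}$ when paths have a kink, and $n^{-1/2}(\log n)^{3/2}$ when they have a jump (Theorems 4.1 and 4.2). The estimator uses one scalar moment and comes with uniformly valid confidence sets. For a sufficiently smooth profile of Hölder order $\beta$, the rate $n^{-\beta/(2\beta+1)}$ is attainable up to logarithms, on any interval covered by the break dates (Theorem 4.3).

Our third contribution returns to biases and targeting. Identification extends to the whole distribution of individual biases. Under geometric depreciation and with enough follow-up, the mean squared individual bias and the best targeting rule in a given class can be learned at nearly the parametric rate (Corollary 5.1).

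Throughout, we assume that the hazard is multiplicative, that durations are recorded in continuous time, and that search paths are known.

**Organization of the paper.** Section 2 presents the model. Sections 3, 4 and 5 treat identification, estimation and targeting. Section 6 concludes. The main proofs are in the appendices.

## Related literature

The first related strand is the mixed proportional hazard model of Lancaster (1979). Elbers and Ridder (1982) and Heckman and Singer (1984) identify it nonparametrically using covariates independent of $V$ and a tail restriction. The latter also treat parametric baselines without covariates. Honoré (1990) and Brinch (2007) use time-varying covariates to remove the tail restriction, and Hausman and Woutersen (2014) use them for estimation. All of these covariate-based results keep independence. Our use of the analyticity of Laplace transforms comes from this literature. Honoré (1993) allows dependence but needs two spells.

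The closest recent single-spell result is Bhagia (2024). It requires layoff notice to be conditionally independent of the worker's type or, in an extension, the differences between type distributions to be known. Our assumptions are not nested with these, because we take the path as known and leave dependence unrestricted. We know of no earlier characterization of identification, or minimax rate, for this case.

The second strand brings new measurements to the same question. Mueller, Spinnewijn and Topa (2021) use expectations to bound heterogeneity from below, and add a parametric model for point estimates. Lalive et al. (2026) use search diaries. Marinescu and Skandalis (2021) find that search rises and target wages fall before benefit exhaustion, and that both are roughly flat afterwards. This is the kink we exploit.

Finally, Bonhomme (2012) eliminates fixed effects through exact moment conditions, and Dhaene and Weidner (2023) through approximate ones in panel data. Our moment is approximate in their sense. It needs only one outcome per person, and its bias falls exponentially while its variance grows polynomially.

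## 2 Job search model and data

### 2.1 Biased beliefs and search paths

**Model setup.** We use a continuous-time version of CFG's model, in the manner of van den Berg (1990). A job seeker discounts at rate $\rho$, has increasing utility $u$, and pays $ce^2$ for effort $e$. The coefficient $c$ may depend on her beliefs, which covers CFG's motivation channel. She believes that offers arrive at rate $\tilde\lambda\tilde\theta^te$, with wages drawn from $\tilde F$. Her benefit $b(t)$ is constant except at the exhaustion date $\tau$, where $u(b)$ falls by $\Delta>0$.

Let $Q(R)=\int(u(w)-R)_+\,d\tilde F(w)$. Her reservation utility $R(t)=u(w(t))$ is continuous, and her plan satisfies
$$
e(t)=\frac{\tilde\lambda\tilde\theta^tQ(R(t))}{2c\rho},\qquad R'(t)=\rho\,\big[R(t)-u(b(t))-ce(t)^2\big].\tag{1}
$$
In fact, offers arrive at rate $V\kappa(t)e$, with wages drawn from a known distribution $F$. Her true exit rate is thus $V\kappa(t)a(t)$, where
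$$a(t)=e(t)\,[1-F(w(t))].$$
Neither $V$ nor $\kappa$ enters (1).

**Link with reemployment expectations.** Let $\psi_t$ be her subjective probability of reemployment by $t$, and let $\tilde h(t)=\psi_t'/(1-\psi_t)$ be the corresponding hazard. Whatever her preferences,
$$a(t)=\frac{\tilde h(t)}{\tilde\lambda\tilde\theta^{t}}\cdot\frac{1-F(w(t))}{1-\tilde F(w(t))}.$$
Constant factors can be absorbed into $V$. For a job seeker who accepts every offer and expects to do so, the expectation curve and $\tilde\theta$ therefore give the path.

**Proposition 2.1.** *Suppose that $u$, $F$ and $\tilde F$ are $C^2$ near $w=w(\tau)$, with $u'(w)>0$, $F(w)<1$ and $\tilde F(w)<1$. Then $a$ is continuous at $\tau$ and $C^2$ on each side of it, locally. At $\tau$, the slope of $\log a$ changes by*
$$-\rho\Delta\left[\frac{1-\tilde F(w)}{Q(R(\tau))}+\frac{F'(w)}{(1-F(w))\,u'(w)}\right]<0 .$$

*Proof.* By (1), $R$ is $C^2$ on each side of $\tau$, and $R'$ jumps by $\rho\Delta$. Up to an affine function of $t$,
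$$\log a=\log Q(R)+\log\big(1-F(u^{-1}(R))\big).$$
Apply the chain rule, using $Q'(R)=-(1-\tilde F(w))$. ∎

The effort and acceptance margins have the same sign, so no combination of biases removes the kink.

### 2.2 The statistical model

We observe $Z$, which collects beliefs, entitlements and covariates, and the censored duration $\min(T,\bar t)$. The model is
$$
P(T>t\mid V,Z=z)=e^{-VK_z(t)},\qquad K_z(t)=\int_0^t\kappa(u)a_z(u)\,du,\qquad t\le\bar t.\tag{2}
$$
We call $K_z$ the *clock* of type $z$. The paths $a_z(t)$ are known, jointly measurable, and take values in $[1/A,A]$ for a constant $A\ge4$.

A *structure* $(\kappa,G)$ consists of a measurable profile $\kappa$ with $\log\kappa$ bounded, and conditional laws $G_z$ of $V$ given $Z=z$. Each $G_z$ is a law on $[0,\infty)$ other than the point mass at zero. An atom at zero is allowed. **Nothing links $G_z$ across values of $z$.** We write
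$$L_z(s)=\int e^{-sv}\,dG_z(v),\qquad g_z=-L_z'.$$

Two structures are *equivalent* if they give the same law to the data. A structure is *identified* in a class if every equivalent structure in that class is obtained, almost everywhere, by multiplying $\kappa$ by a constant and dividing $V$ by it.

## 3 Depreciation versus selection: characterization

**Why a kink helps.** Let $h_z$ be the observed hazard of type $z$, and let $\mathrm{CV}_z(t)$ be the coefficient of variation of $V$ among its survivors. For smooth $\kappa$, the usual selection calculation (Vaupel, Manton and Stallard, 1979) gives
$$\frac{d}{dt}\log\frac{h_z}{a_z}=\frac{\kappa'}{\kappa}-h_z\,\mathrm{CV}_z^2 .$$
A kink in $a_z$ produces a kink in $h_z$, but none in $\kappa'/\kappa$ or $\mathrm{CV}_z^2$. Comparing the kinks of the two sides therefore reveals $\mathrm{CV}_z^2$, and then $\kappa'/\kappa$, at the exhaustion date. The general result requires neither a kink nor a smooth $\kappa$.

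**The exact condition.** Let $H_{z,z_0}=K_z\circ K_{z_0}^{-1}$ express one clock in terms of another. We need two definitions.

- The clocks are *analytically linked* if there are a set $\mathcal Z_0$ of probability one, a type $z_0\in\mathcal Z_0$, and a complex neighborhood of $[0,K_{z_0}(\bar t)]$ on which the functions $H_{z,z_0}$, $z\in\mathcal Z_0$, have uniformly bounded holomorphic extensions.
- A structure is *light-tailed* if, for some $c>0$ and almost all $z$, we have $\int e^{cv}dG_z\le1/c$ and $\int v\,dG_z\ge c$.

**Theorem 3.1.** *Let $(\kappa,G)$ be a structure.*

*(i) Suppose that every set of probability one contains types $z,z_0$ such that $H_{z,z_0}$ is not real-analytic on $(0,K_{z_0}(\bar t))$. Then the structure is identified among all structures.*

*(ii) A light-tailed structure is identified among light-tailed structures if and only if its clocks are not analytically linked.*

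*(iii) If the clocks are analytically linked, then for every $N$ there is an equivalent structure $(\kappa^*,G^*)$ with $\frac{d}{dt}\log(\kappa^*/\kappa)\ge N$ almost everywhere.*

The condition on the clocks does not involve the distribution of employability. When beliefs change only the level of search, all $H_{z,z_0}$ are linear and (iii) applies. In that case no amount of belief heterogeneity helps, and an assumption such as CFG's ranking must do the work. Differences in the shape of search can replace that assumption.

**Corollary 3.2.** *Suppose that $\kappa$ and the paths are continuous. Suppose also that, for two independent job seekers, the ratio of their paths has a kink in $(0,\bar t)$ with positive probability. Then the structure is identified among all structures.*

*Proof.* The clock $K_{z_0}$ is a $C^1$ diffeomorphism, so $H_{z,z_0}'=(a_z/a_{z_0})\circ K_{z_0}^{-1}$ has a kink. Apply (i). ∎

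By Proposition 2.1, this covers otherwise smooth paths whose exhaustion dates differ and fall in the window. It also covers a common exhaustion date when the kink in $\log a$ varies across job seekers.

Among structures with continuous $\kappa$, the corollary even allows the hazard $V\kappa a^\nu$ with unknown $\nu\neq0$. Indeed, $h_z/h_{z_0}$ is then $(a_z/a_{z_0})^\nu$ times a positive $C^1$ function, so its kink identifies $\nu$.

## 4 Estimating true duration dependence

We use two conditions. In the first, $k=1$ describes a jump and $k=2$ a kink, with the convention $x_+^0=\mathbf 1\{x>0\}$.

**Assumption 1 (break).** For a fixed $k\in\{1,2\}$, each type has a date $\tau_z\in[1/A,\bar t-1/A]$ and a number $J_z$, with $1/A\le|J_z|\le A$, such that
$$|a_z(\tau_z+x)-p_z(x)-J_zx_+^{k-1}|\le A|x|^k\qquad\text{whenever }\tau_z+x\in[0,\bar t].$$
Here $p_z$ is a polynomial of degree less than $k$, with coefficients bounded by $A$.

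**Assumption 2 (nondegeneracy).** $G_z([1/A,A])\ge1/A$ for every $z$.

For $k=2$, Assumption 1 is a uniform version of the conclusion of Proposition 2.1. Assumption 2 imposes no moment condition and no continuity in $z$. It allows each person to have her own nonrandom effect in $[1/A,A]$.

### 4.1 Geometric depreciation

As in CFG, let $\kappa(t)=\theta^t=e^{-\gamma_0t}$, where $\gamma_0$ lies in a compact interval $\Gamma$ of length $|\Gamma|>0$. We observe $n$ independent and identically distributed job seekers. Write $K_{z,\gamma}$ for the clock under a candidate value $\gamma$, and set
$$X_i(\gamma)=K_{Z_i,\gamma}(\min(T_i,\bar t))-K_{Z_i,\gamma}(\tau_{Z_i}).$$
At $\gamma=\gamma_0$, the conditional density of $X_i(\gamma)$ is analytic near zero, whatever $G$ is. At any other value it has a break at zero. The estimator chooses the value of $\gamma$ that removes this break.

**Step 1: a filter that ignores analytic functions.** Let $W$ be the $(k+1)$th derivative of $x\mapsto\int\varpi(\omega)\cos(\omega x)\,d\omega$, where $\varpi$ is smooth, supported in $[1,2]$, and has integral $(-1)^{k+1}/k!$. Then $W$ is a Schwartz function, and integration by parts gives $\int_0^\infty x^kW(x)\,dx=1$.

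Fix $x_0\in(0,1]$ so small that, for all $z$ and all $\gamma\in\Gamma$,
$$4x_0e^{|\Gamma|\bar t}\le\min\{K_{z,\gamma}(\tau_z),\;K_{z,\gamma}(\bar t)-K_{z,\gamma}(\tau_z)\}.$$
Let $\chi$ be a smooth cutoff with values in $[0,1]$, supported in $[-x_0,x_0]$ and equal to one on $[-x_0/2,x_0/2]$. Define
$$W_m(x)=m^{k+1}W(mx)\,e^{-mx^2}\chi(x),\qquad m=\lceil8x_0^{-2}\log n\rceil .$$

**Step 2: the moment.** Let $\xi_i(\gamma)=-\operatorname{sign}(J_{Z_i})\,W_m(X_i(\gamma))$, and let $q_{1-\alpha/2}$ be the standard normal quantile. Set
$$\hat\gamma\in\arg\min_{\gamma\in\Gamma}\Big|\sum_i\xi_i(\gamma)\Big|,\qquad
\mathcal C_n=\Big\{\gamma\in\Gamma:\Big|\sum_i\xi_i(\gamma)\Big|\le q_{1-\alpha/2}\Big(\sum_i\xi_i(\gamma)^2\Big)^{1/2}\Big\}.$$
The relevant rate is
$$s_n=n^{-1/2}(\log n)^{k+1/2}.$$

**Theorem 4.1.** *Under Assumptions 1 and 2, uniformly in $\gamma_0$, $G$ and the law of $Z$:*

*(i) $E(\hat\gamma-\gamma_0)^2\le Cs_n^2$;*

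*(ii) $P(\gamma_0\in\mathcal C_n)\to1-\alpha$, and $\mathcal C_n$ has diameter $O_P(s_n)$.*

*Both conclusions persist if the true paths differ from those used by a factor $1+O(n^{-1/2})$, uniformly in $(z,t)$.*

The logarithm cannot be removed, and its exponent is exact.

**Theorem 4.2.** *Fix any law of $Z$ and any family of paths such that $a_z^{(k-1)}$ has supremum norm and total variation at most $A$, with $a_z$ absolutely continuous if $k=2$. Then, for some $c>0$ and all large $n$,*
$$\inf_{\tilde\gamma}\ \sup_{\gamma_0,G}\ E(\tilde\gamma-\gamma_0)^2\ge c\,s_n^2 .$$
*The infimum is over all estimators. The supremum is over $\gamma_0\in\Gamma$ and all $G$ satisfying Assumption 2.*

### 4.2 Nonparametric depreciation

We now let $\ell=\log\kappa$ range over a Hölder ball $\mathcal H$ of order $\beta>k$ on $[0,\bar t]$. We treat $z_1,\dots,z_n$ as fixed, and durations as independent. Fix an interval $I\subset[1/A,\bar t-1/A]$ of positive length. Since $\ell$ is identified only up to a constant, we use the loss
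$$\|f\|_I=\min_{c\in\mathbb R}\|f-c\|_{L^2(I)}.$$

**Theorem 4.3.** *Assume: (i) Assumptions 1 and 2 hold; (ii) each path is $C^k$ on either side of its break, with derivatives bounded by $A$; (iii) every subinterval of $I$ of length $l\ge n^{-1/2}$ contains at least $nl/A$ of the break dates. Then there is an estimator $\hat\ell$ such that*
$$\sup_{\ell\in\mathcal H,\,G}E\|\hat\ell-\ell\|_I\le C\,n^{-\beta/(2\beta+1)}(\log n)^{15}.$$

For a suitable $A$, condition (iii) holds with probability tending to one when the break dates are drawn from a density bounded below on $I$.

The exponent of $n$ cannot be improved even if $V\equiv1$ is known. In that case the Kullback–Leibler divergence per observation is at most $C\|\ell-\ell^*\|_{L^2}^2$, and the standard lower bound applies with bumps of mean zero (Tsybakov, 2009, Section 2.6). We do not claim that the power of the logarithm is sharp here. The estimator is built from pairwise tests and is not meant for computation.

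## 5 Individual biases and targeting support

**The distribution of biases.** The individual bias at horizon $t<\bar t$ is
$$\mathcal B_t=\psi_t-P(T\le t\mid V,Z)=\psi_t-1+e^{-VK_Z(t)},$$
where $\psi_t$ is a component of $Z$. This quantity does not depend on the scale normalization. Whenever the structure is identified, so is the joint law of $(\mathcal B_t,Z)$. In particular, the share of true pessimists in each of CFG's groups is identified, and their ranking assumption becomes a restriction on an identified distribution. We claim no convergence rate for such shares.

**Unbiased signals.** Return to geometric depreciation. Consider an intervention that replaces $a_z$ by a known nonnegative path $a^1_z$ and leaves $V$ and $\kappa$ unchanged. Define the date $t_z(\gamma)$ by
$$K_{z,\gamma}(t_z(\gamma))=\int_0^te^{-\gamma u}a^1_z(u)\,du .$$
Call $a^1$ *covered* if this equation has a solution $t_z(\gamma)<\bar t$ for all $z$ and all $\gamma\in\Gamma$.

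By (2), given $(V,Z)$, the indicator $\mathbf 1\{T\le t_Z(\gamma_0)\}$ is unbiased for the probability of reemployment by $t$ under the intervention. This is a time change in the spirit of Robins and Tsiatis (1991).

Let $U(\pi)$ be the gain in the reemployment rate at $t$ from treating those with $\pi(Z)=1$, net of a fixed cost in $[0,1]$ per person treated.

**Corollary 5.1.** *Suppose that Assumptions 1 and 2 hold and that depreciation is geometric.*

*(i) If the path $2a$ is covered, then $E\mathcal B_t^2$ can be estimated with mean absolute error $O(s_n)$.*

*(ii) If $a^1$ is covered and $\Pi$ is a countable class of rules of VC dimension $v$, there is a data-driven rule $\hat\pi\in\Pi$ such that*
$$\sup_{\pi\in\Pi}U(\pi)-EU(\hat\pi)\le C\big(s_n+\sqrt{v/n}\big).$$

*Proof.* Compute $\hat\gamma$ on one half of the sample, and take averages on the other half. The exposures $K_{z,\gamma_0}(t_z(\hat\gamma))$ and $K_{z,\gamma_0}(t_z(\gamma_0))$ differ by a factor of at most $e^{2\bar t|\hat\gamma-\gamma_0|}$. Also, $|e^{-x}-e^{-xe^y}|\le|y|$ for $x\ge0$. Using $\hat\gamma$ therefore shifts the conditional mean of each indicator by at most $2\bar t|\hat\gamma-\gamma_0|$, whose expectation is $O(s_n)$.

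For (i), take $a^1=2a$, so that $\mathbf 1\{T>t_Z(\gamma_0)\}$ is unbiased for $e^{-2VK_Z(t)}$. Then average
$$(\psi_t-1)^2+2(\psi_t-1)\mathbf 1\{T>t\}+\mathbf 1\{T>t_Z(\hat\gamma)\}.$$

For (ii), follow Kitagawa and Tetenov (2018) and maximize the average of
$$\pi(Z)\big[\mathbf 1\{T\le t_Z(\hat\gamma)\}-\mathbf 1\{T\le t\}-\text{cost}\big].$$
Regret is at most twice the uniform deviation of this average from $U$. Given $\hat\gamma$, the sampling part of that deviation has mean $O(\sqrt{v/n})$ by the VC maximal inequality. ∎

**Takeaway: policy implications.** Part (i) measures how much individual bias a stratification leaves unexplained. Part (ii) targets on the gain from an intervention without any assumption on how beliefs relate to true employability. It takes the response of search as an input. This suits the experiment of Crépon, Frot and Gaillac (2026b), in which behavior moves substantially while stated beliefs barely do.

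## 6 Conclusion

In a multiplicative hazard model with known search paths, a single spell can separate depreciation from selection under arbitrary dependence between beliefs and employability. The information comes from non-analytic features of search, such as the kink at benefit exhaustion.

The main limitation is that the paths must be known. Theorem 4.1 tolerates errors of order $n^{-1/2}$, but not persistent noise in individual answers or unmodeled belief revisions. Any other change in exits at the exhaustion date would also be misread. Finally, the rates are asymptotic and assume exact dates, and we have not studied finite-sample performance. For survey design, the results suggest eliciting expectations and search plans at many horizons around each respondent's exhaustion date.

## Appendix A. Proof of Theorem 3.1

We use the quantitative inverse function theorem (IFT). Suppose that a holomorphic function is bounded by $B$ on a disc of radius $1/B$, and that its derivative at the center has modulus at least $1/B$. Then it is injective on a smaller concentric disc, whose image contains a disc around the image of the center. Both radii depend only on $B$.

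**Step 1: a local lemma.** Let $q_0$ be nonconstant and holomorphic near $u_0\in\mathbb R$. Let $H$ be defined on an interval containing $u_0$, possibly as an endpoint, with difference quotients in $[1/B,B]$. Let $q$ be holomorphic and bounded by $B$ on the disc of radius $1/B$ around $y_0=H(u_0)$. Suppose that $q$ and $q_0$ are real on the real line, and that $q\circ H=q_0$ wherever both sides are defined.

*Claim: $H-y_0$ extends to a bounded holomorphic function on a disc around $u_0$, with radius and bound depending only on $(q_0,u_0,B)$.*

Write $q_0-q_0(u_0)=\sigma\eta_0^p$, with $\sigma=\pm1$, $p\ge1$, $\eta_0(u_0)=0$ and $\eta_0'(u_0)>0$. By the bounds on $H$, the function $q-q(y_0)$ vanishes at $y_0$ to the same order $p$. Its leading coefficient has sign $\sigma$ and modulus at least $(\eta_0'(u_0)/B)^p$. By Cauchy's estimates, $q-q(y_0)=\sigma\eta^p$ on a disc of controlled radius, where $\eta$ is bounded and holomorphic and $\eta'(y_0)\ge\eta_0'(u_0)/B$.

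On a real neighborhood of controlled size, $\eta(H(u))$ and $\eta_0(u)$ have equal $p$th powers, and both have the sign of $u-u_0$. They are therefore equal. Hence $H=\eta^{-1}\circ\eta_0$, and the IFT proves the claim.

**Step 2: proof of (i).** Let $(\kappa^*,G^*)$ be equivalent to $(\kappa,G)$, and put $r=\kappa^*/\kappa$. For $z$ in a set $\mathcal Z_0$ of probability one, $L_z\circ K_z=L_z^*\circ K_z^*$ on $[0,\bar t]$. Both transforms are analytic on $(0,\infty)$ with negative derivative. Thus $\varphi_z=(L_z^*)^{-1}\circ L_z$ is analytic on $(0,K_z(\bar t))$, and $K_z^*=\varphi_z\circ K_z$.

Differentiating gives $r=\varphi_z'\circ K_z$ almost everywhere. The left side does not depend on $z$. By continuity,
$$\varphi_z'\circ H_{z,z_0}=\varphi_{z_0}'\qquad\text{for all }z,z_0\in\mathcal Z_0.\tag{3}$$

Suppose that $r$ is not almost everywhere constant. Then $\varphi_{z_0}'$ is nonconstant near every point. The difference quotients of $H_{z,z_0}$ lie in $[A^{-2},A^2]$. Step 1 therefore makes $H_{z,z_0}$ analytic on the open interval for all $z,z_0\in\mathcal Z_0$, contrary to the hypothesis.

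So $r$ is constant. Then $L_z(s)=L_z^*(rs)$ on an interval, and hence for all $s>0$. Uniqueness of Laplace transforms gives (i).

**Step 3: sufficiency in (ii).** Suppose that both structures are light-tailed, with a common constant $c$, and that $r$ is not constant. We show that the clocks are analytically linked.

The transforms $L_z$ and $L_z^*$ are holomorphic and bounded by $1/c$ on $\{\operatorname{Re}s>-c\}$. Jensen's inequality gives
$$E[Ve^{-sV}]\ge E[V]\exp\big(-sE[V^2]/E[V]\big),$$
so $g_z^*$ is bounded below on $[0,K_z^*(\bar t)]$, uniformly in $z$. By the IFT, $\varphi_z'$ is holomorphic and uniformly bounded on discs of a fixed radius around all points of the closed interval $[0,K_z(\bar t)]$.

Fix $z_0$, and apply Step 1 to (3) at each point of $[0,K_{z_0}(\bar t)]$. The resulting discs and bounds do not depend on $z$. Finitely many discs cover the interval, and the extensions agree on overlaps by the identity theorem. The clocks are thus analytically linked.

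**Step 4: an alternative clock.** Now assume that the clocks are analytically linked. Write $H_z=H_{z,z_0}$ and $\bar u=K_{z_0}(\bar t)$. On $[0,\bar u]$ we have $H_z'\ge A^{-2}$. By Cauchy's estimates, there is a rectangle
$$\mathcal R=\{-2\eta<\operatorname{Re}u<\bar u+2\eta,\ |\operatorname{Im}u|<\eta\}$$
on which $H_z$ and $H_z'$ are bounded and $\operatorname{Re}H_z'\ge A^{-2}/2$, uniformly in $z$. On $\mathcal R$, $\operatorname{Im}H_z(u)$ therefore has the sign of $\operatorname{Im}u$.

Let
$$\omega(\zeta)=-\eta+\frac{\bar u+2\eta}{1+e^{-\zeta}} .$$
For small $\delta>0$, $\omega$ maps the strip $|\operatorname{Im}\zeta|<2\delta$ into $\mathcal R$ and preserves the sign of the imaginary part. For $M>0$, define on this strip
$$B_z(\zeta)=\log\int_0^\infty Me^{-My}H_z'(\omega(\zeta-y))\,dy,\qquad D_z(\zeta)=e^{M\zeta+B_z(\zeta)} .$$
The integral is an average of values of $H_z'$, so it is bounded and has real part at least $A^{-2}/2$. Hence $|B_z|\le C_1$ on the strip, and $|B_z'|\le C_1/\delta$ for $|\operatorname{Im}\zeta|\le\delta$. The constant $C_1$ depends on neither $M$ nor $z$. For real $\zeta$,
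$$D_z(\zeta)=\int_{-\infty}^\zeta Me^{Mx}H_z'(\omega(x))\,dx.$$

Put $\zeta(t)=\omega^{-1}(K_{z_0}(t))$ and
$$\kappa^*(t)=\kappa(t)\,\frac{Me^{M\zeta(t)}}{\omega'(\zeta(t))}.$$
Since $H_z'(K_{z_0}(t))=a_z(t)/a_{z_0}(t)$ almost everywhere, the derivative of $D_z(\zeta(t))$ is $\kappa^*a_z$. Therefore
$$K_z^*(t)=D_z(\zeta(t))-s_z,\qquad\text{where } s_z=D_z(\zeta(0)).\tag{4}$$

**Step 5: the alternative heterogeneity.** Take $M\ge(\pi+2C_1)/\delta$. For $|\operatorname{Im}w|<\pi$, the map $\zeta\mapsto(w-B_z(\zeta))/M$ sends $\{|\operatorname{Im}\zeta|\le\delta\}$ into itself and is a contraction with constant $1/2$. Its fixed point $Y_z(w)$ is holomorphic in $w$, is real for real $w$, and satisfies $MY_z+B_z(Y_z)=w$. Since $|\operatorname{Im}B_z(\zeta)|\le M|\operatorname{Im}\zeta|/2$, the imaginary parts of $Y_z(w)$ and $w$ have the same sign.

Consequently,
$$\Phi_z(s)=H_z\big(\omega\big(Y_z(\log(s+s_z))\big)\big)$$
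is holomorphic and uniformly bounded on $\mathbb C\setminus(-\infty,-s_z]$. It preserves the upper half-plane, vanishes at zero, and is positive on $(0,\infty)$. Any such function is a Bernstein function, and a completely monotone function of a Bernstein function is completely monotone (Schilling, Song and Vondraček, 2012, Chapters 6 and 3). So $L_z^*=L_z\circ\Phi_z$ is the Laplace transform of a probability law $G_z^*$ on $[0,\infty)$.

By (4), $\Phi_z(K_z^*(t))=H_z(K_{z_0}(t))=K_z(t)$. The two structures are thus equivalent. Moreover, $|\omega''/\omega'|\le1$, so
$$\frac d{dt}\log(\kappa^*/\kappa)\ge(M-1)\,\zeta'(t).$$
The derivative $\zeta'$ has a positive lower bound that does not depend on $M$. This proves (iii).

**Step 6: necessity in (ii).** It remains to check that $G^*$ is light-tailed when $G$ is. The numbers $s_z$ are bounded below. By the Schwarz lemma, $|\Phi_z|<c$ on a fixed disc around zero, so $L_z^*$ is holomorphic and uniformly bounded there. Its Taylor coefficients are $(-1)^j\int v^jdG_z^*/j!$, so Cauchy's estimates give a uniform exponential moment. Finally, the mean of $G_z^*$ equals the mean of $G_z$ times
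$$\Phi_z'(0)=\omega'(\zeta(0))\,e^{-M\zeta(0)}/M,$$
which is positive and does not depend on $z$. ∎

## Appendix B. Proof of Theorem 4.1

From here on, constants are uniform over the classes considered. Assumption 2 gives
$$|g_z(s)|\le1/\operatorname{Re}s\quad(\operatorname{Re}s>0),\qquad g_z(s)\ge A^{-2}e^{-As}\quad(s>0).\tag{5}$$

**Step 1: properties of the filter.** Substitute $u=mx$, and use the rapid decay of $W$ together with $|1-e^{-u^2/m}\chi(u/m)|\le Cu^2/m$. This yields
$$\int W_mx_+^k=1+O(1/m),\qquad\int|W_m||x|^{k+1}=O(1/m),\tag{6}$$
$$\int W_m^2\asymp m^{2k+1},\quad\int(xW_m')^2\lesssim m^{2k+1},\quad\|W_m\|_\infty\lesssim m^{k+1},\quad\|W_m\|_1\lesssim m^k.\tag{7}$$

We also claim that, if $f$ is holomorphic and bounded by a constant on $|x|<2x_0$, then
$$\int W_mf=O(1/n).\tag{8}$$
Replacing $\chi$ by the indicator of $[-x_0,x_0]$ costs $O(m^{k+1}e^{-mx_0^2/4})$. Next, $W(mx)$ is an integrable superposition of the functions $e^{i\omega mx}$ with $1\le|\omega|\le2$. For each $\omega$, move the contour from $[-x_0,x_0]$ to height $\operatorname{sign}(\omega)x_0/2$. The modulus of $e^{i\omega mx-mx^2}$ is at most $e^{-mx_0/4}$ on the horizontal side, and at most $e^{-3mx_0^2/4}$ on the vertical sides. The integral is therefore $O(m^{k+1}e^{-mx_0^2/4})$, which is $O(1/n)$ by the choice of $m$.

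**Step 2: the density under a candidate value.** Fix $z$, drop it from the notation, and let $d=\gamma-\gamma_0$. Let $t(x)$ be the inverse of $t\mapsto K_\gamma(t)-K_\gamma(\tau)$, and let $\sigma=K_{\gamma_0}(\tau)$. Censored observations lie outside $[-x_0,x_0]$. On that interval, $X(\gamma)$ has the density
$$f(x)=e^{d\,t(x)}\,g\Big(\sigma+\int_0^xe^{d\,t(y)}dy\Big),$$
which lies between two positive constants by (5).

Let $P$ denote a polynomial of degree at most $k$ with bounded coefficients, which may change from line to line. Integrating the expansion in Assumption 1 and inverting it gives
$$t(x)=P(x)+jx_+^k+O(|x|^{k+1}),$$
where
$$j=-\frac{e^{\gamma\tau}J}{a(\tau-)\,a(\tau+)}\quad(k=1),\qquad j=-\frac{e^{2\gamma\tau}J}{2a(\tau)^3}\quad(k=2).$$
Thus $|j|\asymp1$, and $j$ has the sign of $-J$.

Write $e^{d\,t(x)}=e^{d\tau}(1+d\,\nu(x))$. Uniformly in $d$, we have $\nu=O(|x|)$ and $\nu=P+jx_+^k+O(|x|^{k+1})$. It follows that $\int_0^x\nu=O(x^2)$ and $\int_0^x\nu=P+O(|x|^{k+1})$. A Taylor expansion of $g$ around $\sigma+e^{d\tau}x$ now gives
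$$f(x)=e^{d\tau}g(\sigma+e^{d\tau}x)+d\,\big[P(x)+e^{d\tau}g(\sigma)\,j\,x_+^k+O(|x|^{k+1})\big].$$

By (5) and the choice of $x_0$, the first term is holomorphic and bounded on $|x|<2x_0$. Apply (8) to this term and to $P$, and apply (6) to the rest. Averaging over $Z$, we obtain
$$M(\gamma):=E\xi_i(\gamma)=(\gamma-\gamma_0)\big[D(\gamma)+O(1/m)\big]+O(1/n),\tag{9}$$
where $D(\gamma)=E[e^{d\tau}g(\sigma)|j|]\ge c>0$.

**Step 3: sampling error.** Let $M_n=n^{-1}\sum_i\xi_i$. Since $|\partial_\gamma X_i|\le\bar t\,|X_i|$, the bounds (7) give
$$E[\xi_i(\gamma)^2+\xi_i'(\gamma)^2]\lesssim m^{2k+1}.$$
The inequality $\sup_\Gamma\phi^2\lesssim\int_\Gamma(\phi^2+\phi'^2)$ then yields
$$E\sup_\Gamma|M_n-M|^2\lesssim s_n^2,\qquad E\sup_\Gamma\xi_i^2\lesssim m^{2k+1}.\tag{10}$$
By the definition of $\hat\gamma$,
$$|M(\hat\gamma)|\le|M(\gamma_0)|+2\sup_\Gamma|M_n-M|.$$
With (9) and (10), this proves (i) for large $n$. Boundedness of $\Gamma$ handles the remaining $n\ge2$.

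**Step 4: inference.** At $\gamma_0$ we have $E\xi_i=O(1/n)$, $E\xi_i^2\asymp m^{2k+1}$ and $|\xi_i|\lesssim m^{k+1}$. The Berry–Esseen error is therefore $O(\sqrt{m/n})$, and $\sum_i\xi_i^2/(nE\xi_i^2)$ has variance $O(m/n)$. This gives the coverage statement. By (10), $\sup_{\gamma\in\mathcal C_n}|M(\gamma)|=O_P(s_n)$, so (9) bounds the diameter.

Finally, suppose that the true path differs by a factor $1+O(n^{-1/2})$. By (5), $f$ changes by $O(n^{-1/2})$, uniformly on $[-x_0,x_0]$. By (7), $M$ changes by $O(m^kn^{-1/2})=o(s_n)$. Steps 3 and 4 are unaffected. ∎

## Appendix C. Proof of Theorem 4.2

Fix $\gamma_0$ in the interior of $\Gamma$. The first structure has depreciation $\gamma_0+d$, with $V$ standard exponential for every $z$. We build a second structure, with depreciation $\gamma_0$, whose data distribution is almost the same.

**Step 1: the function to imitate.** Fix $z$, and measure durations on the clock $s=K_{z,\gamma_0}(t)\in[0,\bar s]$, with inverse $t(s)$. Under the first structure, the survival function is $1/(1+\varphi(s))$, where $\varphi(s)=\int_0^se^{-d\,t(x)}dx$. Put $y=2/(2+s)$, and define $Y$ by
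$$\frac1{1+\varphi(s)}=\frac1{1+s}+d\,y\,Y(y).$$
Equivalently,
$$yY(y)=\frac{\int_0^sd^{-1}(1-e^{-d\,t(x)})\,dx}{(1+s)(1+\varphi(s))}.$$
Then $Y(1)=0$. Since $t'(s)=e^{\gamma_0t(s)}/a_z(t(s))$, the function $Y'$ and its derivatives of order less than $k$ are absolutely continuous, and its $k$th derivative has bounded variation. All bounds are uniform in $z$ and in small $d$.

**Step 2: polynomial approximation.** The range of $y$ is an interval whose length is bounded below. Map it affinely onto $[-1,1]$ and substitute a cosine. The resulting periodic version of $Y'$ has a $k$th derivative of bounded variation, so its $j$th Fourier coefficient is $O(j^{-k-1})$.

Truncating the Chebyshev series of $Y'$ and integrating from $y=1$ therefore gives a polynomial $P(y)=\sum_{j\le m}c_jy^j$ with
$$P(1)=0,\qquad\|Y'-P'\|_{L^2}+\|Y-P\|_\infty\lesssim m^{-k-1/2},\qquad\sum_j|c_j|\le e^{Cm}.$$
The last bound holds because the coefficients of Chebyshev polynomials grow at most exponentially with the degree.

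**Step 3: the second structure.** Let $G_z$ have the density
$$e^{-v}+d\sum_{j\le m}c_j\,\frac{2^{j+1}v^je^{-2v}}{j!}.$$
Its Laplace transform is $1/(1+s)+d\,yP(y)$, so its total mass is one. Since $v^je^{-v}/j!\le1$, the perturbation is at most $d\,2^{m+1}e^{Cm}e^{-v}$ in absolute value.

Take $m=\lfloor c_1\log n\rfloor$ with $c_1$ small, and $d=c_2m^{k+1/2}n^{-1/2}$. For large $n$, the density is then at least $e^{-v}/2$. Since $A\ge4$, both structures satisfy Assumption 2.

**Step 4: conclusion.** Under the two structures, the densities of the duration differ by $O(d\,m^{-k-1/2})$ in $L^2[0,\bar s]$. The censoring probabilities differ by the same order. Under the first structure, the density and the censoring probability are bounded below. The $\chi^2$ divergence per observation is thus $O(c_2^2/n)$.

For small $c_2$, the two laws of the sample are within total variation distance $1/2$. Le Cam's two-point bound (Tsybakov, 2009, Chapter 2) gives a risk of at least $c\,d^2\asymp s_n^2$. ∎

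## Appendix D. Proof of Theorem 4.3

Let $\mathcal M_z(\ell)$ be the set of laws of $\min(T,\bar t)$ for type $z$ and profile $e^\ell$, as $G_z$ varies subject to Assumption 2. This set is convex. We first prove a stability bound and then turn it into an estimator.

**Stability claim.** *Let $\epsilon$ be small, and let $m=\lceil C_1\log(1/\epsilon)\rceil$ for a sufficiently large constant $C_1$. Divide $I$ into $m^3$ equal cells, and let $\ell,\ell^*\in\mathcal H$. Suppose that, for each cell $j$, there is a type whose break date $\tau_j$ lies in the middle third of the cell, and for which some members of $\mathcal M_z(\ell)$ and $\mathcal M_z(\ell^*)$ are within Hellinger distance $\epsilon$. Then*
$$\|\ell-\ell^*\|_I\le C_2m^{13}\epsilon .$$

**Step 1: the ratio of profiles is nearly polynomial in each clock.** Fix one of these types, and let $r=\kappa^*/\kappa$. On $I$, the clocks $K$ and $K^*$ stay in a fixed compact subset of $(0,\infty)$, and $|L\circ K-L^*\circ K^*|\lesssim\epsilon$. By (5) and the IFT, $\varphi=(L^*)^{-1}\circ L$ is holomorphic and bounded on a neighborhood of $K(I)$ of fixed width, and $|\varphi\circ K-K^*|\lesssim\epsilon$.

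The densities $f=\kappa a\,g(K)$ and $f^*=\kappa^*a\,g^*(K^*)$ are bounded above and below on $I$. Hence $\|f-f^*\|_{L^2(I)}\lesssim\epsilon$. Comparing
$$r=\frac{f^*}{f}\,\frac{g(K)}{g^*(K^*)}\qquad\text{with}\qquad\varphi'(K)=\frac{g(K)}{g^*(\varphi(K))}$$
gives $\|r-\varphi'\circ K\|_{L^2(I)}\lesssim\epsilon$.

A function that is bounded and holomorphic on a fixed neighborhood of an interval can be approximated uniformly on that interval, within $Ce^{-cm}$, by a polynomial of degree $m$ (Bernstein's theorem; see DeVore and Lorentz, 1993). For each cell $j$, with clock $K_j$, we thus obtain a polynomial $p_j$ of degree at most $m$ such that
$$\|r-p_j\circ K_j\|_{L^2(I)}\lesssim\epsilon.\tag{11}$$

**Step 2: the breaks force these polynomials to be flat.** Let $\Lambda=\max_j\sup_{K_j(I)}|p_j'|$. Markov's inequality for polynomials gives $|p_j^{(l+1)}|\lesssim m^{2l}\Lambda$ on $K_j(I)$ for $l\le k$.

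For $i\ne j$, let $D=p_i\circ K_i-p_j\circ K_j$. By (11), $\|D\|_{L^2(I)}\lesssim\epsilon$. Put $\delta=m^{-5}$. The function $D$ is $C^{k+1}$ on each of the intervals $[\tau_j-\delta,\tau_j]$ and $[\tau_j,\tau_j+\delta]$, and there $|D^{(l+1)}|\lesssim m^{2l}\Lambda$ for $l\le k$. By Taylor's formula and the equivalence of norms on polynomials of degree $l$,
$$|D^{(l)}(\tau_j\pm)|\lesssim\delta^{-l-1/2}\epsilon+\delta m^{2l}\Lambda\lesssim\mathcal E,\qquad 1\le l\le k,$$
where $\mathcal E=m^{13}\epsilon+\Lambda/m$.

At $\tau_j$, the derivative $D^{(k)}$ jumps by $-p_j'(K_j(\tau_j))\,\kappa(\tau_j)J_j$. Hence $|p_j'(K_j(\tau_j))|\lesssim\mathcal E$. The bound for $l=1$ then gives $|p_i'(K_i(\tau_j))|\lesssim\mathcal E$ for every $i$.

Each point of $I$ is within $O(m^{-3})$ of some $\tau_j$, and $|p_i''|\lesssim m^2\Lambda$. Therefore
$$\Lambda\lesssim m^{13}\epsilon+\Lambda/m .$$
For small $\epsilon$ the last term can be absorbed, so $\Lambda\lesssim m^{13}\epsilon$. By (11), $r$ is within $O(m^{13}\epsilon)$ of a constant in $L^2(I)$. Since $r$ is bounded above and below, the same holds for $\log r$. This proves the claim.

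**Step 3: testing.** We follow the Le Cam–Birgé method (Birgé, 1983). It rests on the following result (Le Cam, 1986, Section 16.4). Suppose that observations are independent, and that for each $i$ two dominated convex sets of laws are at Hellinger distance at least $\epsilon_i$. Then some test between the two product families has both worst-case error probabilities at most $\exp(-c\sum_i\epsilon_i^2)$.

Let
$$\eta=(n^{-1}\log^4n)^{\beta/(2\beta+1)}.$$
Take an $\eta$-net of $\mathcal H$ in the supremum norm, with at most $\exp(C\eta^{-1/\beta})$ points.

For two hazards $h$ and $h^*$, with $S$ the survival function of $h$, the Kullback–Leibler divergence between the censored laws is
$$\int_0^{\bar t}S\,\big[h\log(h/h^*)-h+h^*\big].$$
Changing $\ell$ by at most $\eta$ therefore costs $O(\eta^2)$, uniformly in $V$. By convexity, every law in $\mathcal M_z(\ell)$ moves by at most $C_3\eta$ in Hellinger distance. Let $\mathcal P_z(\ell)$ be the $C_3\eta$-neighborhood of $\mathcal M_z(\ell)$, among laws dominated by Lebesgue measure plus an atom at $\bar t$. It is convex, because the squared Hellinger distance is jointly convex.

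Put $\epsilon=4C_3\eta$, so that $m\asymp\log n$. Call two net points *far* if their distance in $\|\cdot\|_I$ exceeds $C_2m^{13}\epsilon$. For a far pair, the stability claim gives a cell such that every type with a break in its middle third separates the two sets $\mathcal M_z$ by at least $\epsilon$. These types separate the two sets $\mathcal P_z$ by at least $\epsilon/2$. By (iii), there are at least $cn/m^3$ such observations. The pair can therefore be tested with error at most
$$\exp(-cn\epsilon^2/m^3)\le\exp(-c'\eta^{-1/\beta}\log n).$$

**Step 4: conclusion.** Let $\hat\ell$ be any net point that wins its tests against all far points, or an arbitrary net point if there is none. By a union bound, for large $n$ the net point nearest to the truth in supremum norm wins all its tests with probability at least $1-1/n$. On that event, $\hat\ell$ is not far from it. Since the loss is bounded,
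$$E\|\hat\ell-\ell\|_I\lesssim m^{13}\eta+1/n\lesssim n^{-\beta/(2\beta+1)}(\log n)^{15}.\qquad∎$$
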